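\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\TV}{TV}

\title{\bf Optimal Finite-Sample Rates for Learned Multi-Bit Image Watermarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-bit watermark lets a verifier trace an image to its source, and its reliability depends on how much of the image leaks into the decoder. Luo and Ding (2026) showed that the $K$-bit watermark learned by their ADD method from $n$ images in $\R^D$ is nearly orthogonal to the $d$-dimensional image subspace, with an error bound of order $(D/n)^{1/4}$ at best. For the same model and objective, we prove that every minimizer has error $O((d/n)^{1/2})$ once $n$ exceeds a constant multiple of $D$. This bound contains neither $D$ nor a logarithm, covers the nonsmooth hinge loss, and is matched by a lower bound for all learning rules. For $n\le D-K$, we identify all minimizers and show that a uniformly chosen one also attains the lower bound. Detection and decoding approach their oracle performance at rate $(D/n)^{1/2}$ in place of $(D/n)^{1/8}$, and at rate $d/n$ after the watermark is orthonormalized.
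\end{abstract}

\noindent{\it Keywords:} Multi-bit Watermarking, Empirical Risk Minimization, Minimax Rate, Spiked Covariance

\section{Introduction}\label{sec:intro}

Synthetic images are now hard to tell from photographs, so evidence of their origin often has to be placed in the image itself. Spread-spectrum watermarking does this by adding a weak signal and recovering it by correlation \citep{cox}. The host image acts as noise for such a decoder. It is therefore best to put the signal in directions where images vary least, a principle developed by \citet{gkizeli} through the eigenvectors of the host autocorrelation matrix. Recent methods learn suitable directions from data \citep{luo,kumar}.

We study the Add, Dot, Decode (ADD) method of \citet{luo}, which learns one direction for each of $K$ bits by minimizing a penalized margin loss. In their model, images in $\R^D$ lie on a $d$-dimensional subspace up to Gaussian noise. They prove that a population minimizer has mutually orthogonal components of equal length, all orthogonal to the image subspace. Their Theorem~3 shows that a minimizer based on $n$ training images has this geometry approximately.

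That guarantee leaves open how many images are needed. Its errors decay as $n^{-1/4}$ or $n^{-1/8}$ and grow with $D$, whereas the experiments of \citet{luo} use $n=2000$ and $D=196{,}608$. General results on nonconvex risks do not remove this dependence on $D$. The landscape theory of \citet{mei} requires a smooth loss. \citet{zekhnini} allow nonsmooth losses and manifolds of minimizers, and their rate for the squared error is of order $D\log n/n$ for a manifold as large as the present one. Better behavior is known for quadratic objectives, since non-outlier sample eigenvectors have very small overlap with a spike \citep{bloemendal}. That analysis uses resolvents and does not apply to a margin loss.

We show that the squared component of the learned watermark in the image subspace is $O(d/n)$, and that no learning rule has a better rate. Table~\ref{tab:rates} lists the improvements when $n$ is at least a constant multiple of $D$. We also solve the training problem exactly when $n\le D-K$.

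\begin{table}[htb]
\centering
\caption{\textbf{Error bounds for $n\gtrsim D$.} The loss, $K$, the noise level $\sigma>0$ and the confidence level are fixed, and the signal eigenvalues are at least $\sigma^2$. The image covariance $\Sigma$ has $\tr\Sigma\ge\sigma^2D$.}\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Quantity & \citet{luo} & This paper\\
\midrule
Component in the image subspace & $(\tr\Sigma/n)^{1/4}$ & $(d/n)^{1/2}$, optimal\\
Error in the squared lengths & $(\tr\Sigma/n)^{1/4}$ & $(D/n)^{1/2}$\\
Inner products between components & $(\tr\Sigma/n)^{1/8}$ & $(D/n)^{1/2}$\\
Gap to oracle detection and decoding & $(\tr\Sigma/n)^{1/8}$ & $(D/n)^{1/2}$\\
The same gap after orthonormalization & -- & $d/n$\\
\bottomrule
\end{tabular}
\end{table}

The main idea is that a watermark can be moved off the image subspace by a rotation involving only $d+K$ coordinates. We minimize over all other coordinates first. The resulting value function may be very irregular, but it is a Lipschitz function of Gaussian data. An argument of \citet{schechtman}, extended here from vectors to subspaces, then gives it sub-Gaussian increments under rotations. The sampling error of the rotation is thus governed by $d+K$, while the rotation lowers the objective in proportion to the interference it removes.

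Section~\ref{sec:formulation} sets up the problem and Section~\ref{sec:add} recalls ADD. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the supplementary material that follows the references.

\section{Problem Formulation}\label{sec:formulation}

A watermark is a matrix $W=(w_1,\dots,w_K)\in\R^{D\times K}$. A message $m\in\{\pm1\}^K$ is embedded in an image $x\in\R^D$ as $x+Wm$, and we let $m=0$ stand for an unwatermarked image. The verifier observes the scores
\[
\Gamma=W^\top(x+Wm)\in\R^K.
\]
\textbf{Detection} tests $H_0:m=0$ against the presence of a message, and is assessed by the false and true positive rates (FPR and TPR). \textbf{Decoding} estimates $m$, and is assessed by the bit accuracy, the expected fraction of correct bits. The task is to choose $W$ from unwatermarked training images $x_1,\dots,x_n$ that are independent of $x$. We write $X\in\R^{n\times D}$ for the matrix with rows $x_i^\top$.

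\section{Training and Deployment of ADD}\label{sec:add}

\textbf{Training.} For a margin loss $V$ and a penalty $\beta>0$, the objective analyzed by \citet{luo} is
\[
\mathcal L_n(W)=\frac1n\sum_{i=1}^n\sum_{k=1}^K\E_m V\big(m_k\langle w_k,x_i+Wm\rangle\big)+\beta\|W\|_F^2,
\]
where $m$ is uniform on $\{\pm1\}^K$. As in their theory, no distortion is applied to the image. The argument of $V$ has mean $\|w_k\|^2$ over $m$, so the penalty can be absorbed into the loss:
\begin{equation}\label{eq:Ln}
\mathcal L_n(W)=\frac1n\sum_{i=1}^n\sum_{k=1}^K\E_m\,\ell\big(m_k\langle w_k,x_i+Wm\rangle\big),\qquad \ell(t):=V(t)+\beta t .
\end{equation}

\textbf{Deployment.} ADD detects by thresholding $\sum_k|\Gamma_k|$ and decodes by the signs of $\Gamma$. Given a dictionary $\mathcal D$ of messages, it uses the maximum and the maximizer of $\langle m,\Gamma\rangle$ over $\mathcal D$ instead. Besides a minimizer $\widehat W$ of $\mathcal L_n$, we consider its orthonormalized version with a chosen energy $r>0$ per bit,
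\begin{equation}\label{eq:Wbar}
\overline W=\sqrt r\,\widehat W(\widehat W^\top\widehat W)^{-1/2}.
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

Section~\ref{sec:geometry} gives upper and lower bounds for the geometry of the learned watermark. Section~\ref{sec:detect} draws the consequences for detection and decoding.

\subsection{Geometry of the learned watermark}\label{sec:geometry}

\subsubsection{Assumptions on the images and the loss}

\begin{assumption}\label{a:data}
The images are i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma=S+\sigma^2I_D$ and $\sigma\ge0$. The matrix $S\succeq0$ has rank $d$, where $1\le d\le D-K$, and nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$.
\end{assumption}

Let $\U$ be the range of $S$, let $\Pi$ be the orthogonal projection onto $\U$, and put
\[
p_j=\frac{\lambda_j}{\lambda_j+\sigma^2},\qquad \mathcal I(W)=\tr(W^\top SW).
\]
The scores have total variance $\sigma^2\|W\|_F^2+\mathcal I(W)$. We call $\mathcal I(W)$, the avoidable part, the \emph{interference}.

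\begin{assumption}\label{a:loss}
The function $\ell$ is convex and $L$-Lipschitz. It has a unique minimizer $r_0$ on $\R$, and $r_0>0$.
\end{assumption}

By Jensen's inequality $\mathcal L_n(W)\ge\sum_k\ell(\|w_k\|^2)$, so under Assumption~\ref{a:loss} a minimizer exists. With $\xi\sim\mathcal N(0,1)$, define $h(r)=\E\,\ell(r+\sigma\sqrt r\,\xi)$.

\begin{assumption}\label{a:radius}
We have $\sigma>0$. The function $h$ has a unique minimizer $r_\star$ on $[0,\infty)$, with $r_\star>0$ and $h''(r_\star)>0$.
\end{assumption}

\begin{remark}[Which losses are covered?]\label{rem:losses}
Theorem~3 of \citet{luo} concerns the hinge loss with $\sigma^2<4$ and $\beta<1$, and the logistic loss with $\sigma^2<2\sqrt6-4$ and $\beta<1/2-\sigma^2/8$. Both satisfy Assumption~\ref{a:loss}, and also Assumption~\ref{a:radius} when $\sigma>0$; see Section~\ref{s:losses}. The case $\sigma=0$ is covered by Theorem~\ref{thm:small}.
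\end{remark}

Throughout, $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $\ell$, $\sigma$ and $K$. In particular, they do not depend on $n$, $D$, $d$ or $S$.

\subsubsection{Many training images: bounds for every minimizer}

\begin{theorem}[Geometry of the watermark learned from $\mathcal L_n$]\label{thm:main}
Under Assumptions~\ref{a:data}--\ref{a:radius}, there is a constant $C_0=C_0(\ell,\sigma,K)$ with the following property. Let $u\ge1$, $n\ge C_0(D+u)$ and $\eta_n=\sqrt{(D+u)/n}$. With probability at least $1-3e^{-u}$, every minimizer $\widehat W$ of $\mathcal L_n$ satisfies:
\begin{enumerate}[label=(\roman*)]
\item \textbf{Lengths.} $\max_k\big|\|\widehat w_k\|^2-r_\star\big|\lesssim\eta_n$, and $\widehat W^\top\widehat W\succeq (r_\star/2)I_K$.
\item \textbf{Inner products.} $|\langle\widehat w_j,\widehat w_k\rangle|\lesssim\eta_n$ for all $j\ne k$.
\item \textbf{Component in the image subspace.}
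\[
\lambda_d\sum_{k=1}^K\|\Pi\widehat w_k\|^2\ \le\ \mathcal I(\widehat W)\ \lesssim\ \min\Big\{\frac{d+u}{n\,p_d},\ \frac{p_1(d+u)}{D},\ \eta_n\Big\}.
\]
\end{enumerate}
\end{theorem}

If $\lambda_d\ge\sigma^2$, then $p_d\ge1/2$ and the interference is $O((d+u)/n)$, however large $\lambda_1$ is.

\subsubsection{Few training images or no noise: an exact solution}

\begin{theorem}[All minimizers when the data have a kernel]\label{thm:small}
Suppose that Assumptions~\ref{a:data} and~\ref{a:loss} hold. Whenever $\dim\ker X\ge K$, the minimizers of $\mathcal L_n$ are exactly the matrices with $XW=0$ and $W^\top W=r_0I_K$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item \textbf{No noise.} If $\sigma=0$ and $n\ge d$, then almost surely every minimizer has $\Pi\widehat W=0$.
\item \textbf{Few images.} Let $\sigma>0$ and $d+2\le n\le D-K$. If $\widehat W$ is drawn uniformly from the minimizers, then for each $k$,
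\[
\E\,\widehat w_k^\top S\widehat w_k\le\frac{r_0\sigma^2\sum_jp_j}{n-d-1},\qquad
\E\|\Pi\widehat w_k\|^2\le r_0\min\Big\{\frac dD,\ \frac{\sum_j(1-p_j)}{n-d-1}\Big\}.
\]
\end{enumerate}
\end{theorem}

A uniform minimizer is obtained by projecting $K$ standard Gaussian vectors onto $\ker X$, orthonormalizing them, and scaling by $\sqrt{r_0}$.

\begin{remark}[Why the two regimes differ]
The sample size condition in Theorem~\ref{thm:main} cannot be made independent of $D$. First, for $n\le D-K$ the squared lengths equal $r_0$, which in general differs from $r_\star$. For the hinge loss, $r_0=1$ and $h'(1)=\beta-1/2+\sigma/\sqrt{8\pi}$. Second, fix $n$, $\sigma>0$ and the $\lambda_j$, and let $D\to\infty$. A unit vector $v\in\U$ lies within $\|Xv\|/s_n(X)$ of $\ker X$, where $s_n(X)$ is the $n$th singular value. This ratio tends to zero in probability, so some minimizer has a component almost inside $\U$.
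\end{remark}

\subsubsection{A lower bound for all learning rules}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Under Assumption~\ref{a:data}, let $S=\lambda\Pi$ with $\lambda,\sigma>0$ known, and put $\kappa=\lambda^2/\{\sigma^2(\lambda+\sigma^2)\}$. There is an absolute constant $c>0$ such that, for every $n$ and every possibly randomized rule that maps $X$ to a unit vector $\widehat v$,
\[
\sup_{\dim\U=d}\E\|\Pi\widehat v\|^2\ \ge\ \frac{c\,d}{D+(n+d)\kappa}.
\]
\end{theorem}

The proof integrates by parts over rotations, as \citet{wahl} does for the estimation of a whole principal subspace. Finding a single direction orthogonal to that subspace is an easier problem, so it needs its own lower bound.

\begin{remark}[Optimality at every signal strength]\label{rem:opt}
Let $S=\lambda\Pi$ and $n\ge d$, so that the lower bound has order $d/(D+n\kappa)$. Since $\lambda p_d=\sigma^2\kappa$ and $p_1/\lambda\le\sigma^{-2}$, Theorem~\ref{thm:main} gives
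\[
\frac{\|\Pi\widehat w_k\|^2}{\|\widehat w_k\|^2}\lesssim\frac{d+u}{D+n\kappa}.
\]
For $n\ge2C_0D$, integrating over $u$ matches the lower bound in expectation, up to a constant factor and an additive term exponentially small in $n$. For $2d+2\le n\le D-K$, Theorem~\ref{thm:small} bounds the expected ratio by $3d/(D+n\kappa)$. For $D-K<n<2C_0D$, the same order is attained by applying Theorem~\ref{thm:small} to $D-K$ of the images, provided $D\ge2\max\{K,2d+2\}$. We prove no matching lower bound for parts (i) and (ii) of Theorem~\ref{thm:main}.
\end{remark}

\subsection{Detection and decoding with the learned watermark}\label{sec:detect}

For $m\in\{\pm1\}^K\cup\{0\}$, let $Q_{W,m}$ be the law of $\Gamma$ given $W$. An oracle watermark of energy $r$ has $\Pi W=0$ and $W^\top W=rI_K$, so its scores have law $\mathcal N(rm,\sigma^2rI_K)$. Define
\[
\mathrm{gap}_r(W)=\max_m\ \TV\big(Q_{W,m},\,\mathcal N(rm,\sigma^2rI_K)\big),
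\]
where $\TV$ is the total variation distance. This quantity bounds the difference from the oracle in FPR, TPR and bit accuracy, for every threshold and every dictionary.

\begin{theorem}[Rates for FPR, TPR and bit accuracy]\label{thm:perf}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \textbf{Many images.} On the event of Theorem~\ref{thm:main}, every minimizer has $\mathrm{gap}_{r_\star}(\widehat W)\lesssim\eta_n$. For all $r>0$, the watermark~\eqref{eq:Wbar} has $\mathrm{gap}_r(\overline W)\lesssim(d+u)/(np_d)$.
\item \textbf{Few images.} In the setting of Theorem~\ref{thm:small}(ii), $\E\,\mathrm{gap}_{r_0}(\widehat W)\le Kd/\{\sqrt8\,(n-d-1)\}$.
\item \textbf{Lower bound.} In the setting of Theorem~\ref{thm:lower}, take any rule that returns $W$ with $W^\top W=rI_K$. For some $\U$, its expected bit accuracy under sign decoding falls short of the oracle's by at least $c'd/\{D+(n+d)\kappa\}$, where $c'>0$ depends only on $r$, $\sigma$ and $\lambda$.
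\end{enumerate}
\end{theorem}

\textbf{Practical implication for $n$.} Suppose that $D$ is large. By part (ii), a number of training images of order $Kd/\varepsilon$ brings all three performance measures within $\varepsilon$ of the oracle in expectation. This number does not grow with the resolution of the images.

\section{Conclusion}\label{sec:conclusion}

In the model of \citet{luo}, the rate at which ADD learns to avoid the image subspace is set by the intrinsic dimension of the images, and it is the best rate available to any method. For $n\gtrsim D$ this holds for every minimizer, and for $n\le D-K$ it holds for a uniformly chosen one.

Two questions remain. The first is whether the minimizer on the full sample is optimal when $n$ lies between $D-K$ and a constant multiple of $D$; there we reach the optimal order only by discarding images. The second is how the rates change under the image distortions and the feature-based parameterization used when ADD is trained in practice. Neither is covered by our analysis.

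\appendix
\section*{Supplementary Material}

We use the following standard facts \citep[Chapters 4, 5 and 8]{vershynin}. In them, $C$ is an absolute constant and $s\ge1$.
\begin{enumerate}[label=(F\arabic*)]
\item If $f$ is $b$-Lipschitz and $z$ is a standard Gaussian vector, then $\mathbb P(|f(z)-\E f(z)|>bx)\le2e^{-x^2/2}$. If $v$ is uniform on the unit sphere of $\R^D$, then $\|\Pi v\|^2\le C(d+s)/D$ with probability at least $1-e^{-s}$.
\item (Dudley's bound.) Let $(Y_t)$ be a separable process on a pseudometric space $(\mathcal T,\mathsf d)$, with $\mathbb P(|Y_t-Y_{t'}|>x\,\mathsf d(t,t'))\le2e^{-x^2/2}$. Suppose that $\mathcal T$ has diameter at most $2\tau$ and is covered by $(3/\alpha)^k$ balls of radius $\alpha\tau$ for each $\alpha\in(0,1]$. Then $\sup_{t,t'}|Y_t-Y_{t'}|\le C\tau\sqrt{k+s}$ with probability at least $1-e^{-s}$.
\item For every probability measure $Q$ on $\R^D$ and $\alpha\in(0,1]$, the indicators of half-spaces are covered by $(3/\alpha)^{CD}$ balls of radius $\alpha$ in $L^2(Q)$.
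\item If $Z$ is an $n\times D$ standard Gaussian matrix, then $(\E\|Z\|_{\rm op}^s)^{1/s}\le C\sqrt{n+D+s}$ and $\E\|Z^\top Z-nI\|_{\rm op}\le C(\sqrt{nD}+D)$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}

In this section, $c$ and $C$ depend only on $\ell$, $\sigma$ and $K$. We take $C_0$ large, so that $\eta_n$ is as small as needed.

\subsection{Whitening}

Write $X=Z\Sigma^{1/2}$, where $Z$ is standard Gaussian with rows $z_i^\top$. The matrix $P=I-\sigma^2\Sigma^{-1}$ has range $\U$ and nonzero eigenvalues $p_1,\dots,p_d$. To a watermark $W$ we attach
\[
\Theta=(\theta_1,\dots,\theta_K)=\sigma^{-1}\Sigma^{1/2}W,\qquad G=W^\top W,\qquad E=\Theta^\top P\Theta=\sigma^{-2}W^\top SW.
\]
Then
\begin{equation}\label{eq:white}
XW=\sigma Z\Theta,\qquad\Theta^\top\Theta=G+E,\qquad\mathcal I(W)=\sigma^2\tr E,\qquad \tr E\ge p_d\|\Pi\Theta\|_F^2 .
\end{equation}
For an arbitrary symmetric $G$ and an arbitrary $\Theta$, define
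\[
H_n(G,\Theta)=\frac1n\sum_{i,k}\E_m\,\ell\big(m_k(Gm)_k+\sigma m_k\langle\theta_k,z_i\rangle\big),\qquad J_n(\Theta)=H_n(\Theta^\top\Theta,\Theta),
\]
and let $H=\E H_n$. For the pair attached to $W$ we have $\mathcal L_n(W)=H_n(G,\Theta)$. The function $J_n$ is the objective in the model with $S=0$, and $J_n(\Theta)=\mathcal L_n(\Theta)$ whenever $\Pi\Theta=0$.

Let $\varphi(t,s)=\E\,\ell(t+\sigma\sqrt s\,\xi)$. This function is continuous for $s\ge0$ and smooth for $s>0$. Since $\ell$ is convex and not affine, $\partial_s\varphi=\frac{\sigma^2}2\partial_t^2\varphi>0$ for $s>0$. Thus $h'(r_\star)=0$ gives
\begin{equation}\label{eq:nu}
\nu:=-\partial_t\varphi(r_\star,r_\star)=\partial_s\varphi(r_\star,r_\star)>0 .
\end{equation}
Finally, with $\zeta_k=m_k\sum_{j\ne k}m_jG_{jk}$,
\begin{equation}\label{eq:H}
H(G,\Theta)=\sum_k\E_m\,\varphi(G_{kk}+\zeta_k,\|\theta_k\|^2).
\end{equation}

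\subsection{Lengths and inner products}

\begin{lemma}\label{lem:lip}
On an event $\mathcal E$ of probability at least $1-e^{-u}$, the function $H_n-H$ is $C\eta_n$-Lipschitz in $(G,\Theta)$ for the Frobenius norm.
\end{lemma}

\begin{proof}
Let $\tilde z_i=(1,z_i)\in\R^{D+1}$ be the rows of $\tilde Z$, and put $F_n(a)=n^{-1}\sum_i\ell(\langle a,\tilde z_i\rangle)$. For fixed $k$ and $m$, the corresponding term of $H_n$ is $F_n$ at $a=(m_k(Gm)_k,\sigma m_k\theta_k)$. It therefore suffices to treat $F_n-\E F_n$.

The right derivative of $\ell$ has the form $\ell'(t)=\ell'(-\infty)+\int\mathbf 1\{t\ge y\}\,\mu(dy)$, where $\mu$ is a measure of mass at most $2L$. Integrating $\ell'$ along segments shows that $F_n-\E F_n$ is $3L\mathcal Z$-Lipschitz, where
\[
\mathcal Z=\sup_A\Big\|\frac1n\sum_i\mathbf 1_A(z_i)\tilde z_i-\E\,\mathbf 1_A(z_1)\tilde z_1\Big\|
\]
and $A$ ranges over closed half-spaces, $\emptyset$ and $\R^D$. By symmetrization with independent signs $\epsilon_i$,
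\[
\|\mathcal Z\|_{L^u}\le\frac2n\|\mathcal Z'\|_{L^u},\qquad\mathcal Z'=\sup_A\Big\|\sum_i\epsilon_i\mathbf 1_A(z_i)\tilde z_i\Big\|.
\]

Condition on $Z$ and fix a unit vector $b$. By Hoeffding's inequality, the process $A\mapsto\sum_i\epsilon_i\mathbf 1_A(z_i)\langle b,\tilde z_i\rangle$ has sub-Gaussian increments for the pseudometric $\|\tilde Zb\|\,\|\mathbf 1_A-\mathbf 1_{A'}\|_{L^2(Q)}$. Here $Q$ gives $z_i$ a weight proportional to $\langle b,\tilde z_i\rangle^2$. By (F2) and (F3), its supremum is at most $C\|\tilde Z\|_{\rm op}\sqrt{D+s}$ with probability at least $1-e^{-s}$. A union bound over a $1/2$-net of at most $5^{D+1}$ vectors $b$ gives the same bound for $\mathcal Z'$, with a larger $C$.

Integrating this tail and using (F4) with $n\ge D+u$, we obtain $\|\mathcal Z'\|_{L^u}\le C\sqrt{n(D+u)}$. Markov's inequality gives $\mathcal Z\le e\|\mathcal Z\|_{L^u}\le C\eta_n$ with probability at least $1-e^{-u}$.
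\end{proof}

For $G\succeq0$ and $y\in[0,\infty)^K$, put
\[
\Lambda(G,y)=\sum_k\E_m\,\varphi(G_{kk}+\zeta_k,\,G_{kk}+y_k)-Kh(r_\star).
\]
By~\eqref{eq:H}, $\E\mathcal L_n(W)-Kh(r_\star)=\Lambda(G,y)$ when $y$ is the diagonal of $E$. The next lemma is a quantitative form of Theorem~1 of \citet{luo}.

\begin{lemma}\label{lem:growth}
With $\delta^2=\|G-r_\star I\|_F^2+\|y\|_1$, we have $\Lambda(G,y)\gtrsim\min\{\delta^2,\delta\}$.
\end{lemma}

\begin{proof}
The contribution of index $k$ to $\Lambda$ is the sum of three nonnegative terms:
\begin{gather*}
h(G_{kk})-h(r_\star),\qquad\varphi(G_{kk},G_{kk}+y_k)-\varphi(G_{kk},G_{kk}),\\
\E_m\,\varphi(G_{kk}+\zeta_k,G_{kk}+y_k)-\varphi(G_{kk},G_{kk}+y_k).
\end{gather*}
We have $\E_m\zeta_k=0$ and $\E_m\zeta_k^2=\sum_{j\ne k}G_{jk}^2$. For small $\delta$, Taylor's theorem bounds the three terms below by constant multiples of $(G_{kk}-r_\star)^2$, $y_k$ and $\sum_{j\ne k}G_{jk}^2$, respectively.

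For large $\delta$, Assumption~\ref{a:loss} gives $\ell(t)\ge c|t|-C$. Since $\|G\|_F\le\tr G$, it follows that $\Lambda\ge c\sum_k(G_{kk}+\sqrt{y_k})-C\gtrsim\delta$.

In the remaining range, $(G,y)$ lies in a compact set that does not depend on $D$ or $S$. There $\Lambda$ is continuous, and it is positive because the three terms vanish for all $k$ only when $\delta=0$.
\end{proof}

\begin{lemma}\label{lem:local}
On $\mathcal E$, every minimizer $W$ of $\mathcal L_n$ satisfies
\begin{gather}
\|G-r_\star I\|_F+\tr E\lesssim\eta_n,\label{eq:gram}\\
\mathcal L_n(W)\ge J_n(\Theta)+\frac\nu2\tr E.\label{eq:gain}
\end{gather}
On the same event, every minimizer of $J_n$ has Frobenius norm at most $C$.
\end{lemma}

\begin{proof}
Let $y$ be the diagonal of $E$, and let $\delta$ be as in Lemma~\ref{lem:growth}. Compare $W$ with any $W_\star$ such that $\Pi W_\star=0$ and $W_\star^\top W_\star=r_\star I$. Since $\|\Theta\|_F^2=\tr G+\tr E\lesssim1+\delta^2$, optimality and Lemmas~\ref{lem:lip} and~\ref{lem:growth} give
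\[
\min\{\delta^2,\delta\}\lesssim\Lambda(G,y)\lesssim\eta_n(1+\delta).
\]
For small $\eta_n$ this forces $\delta^2\lesssim\eta_n$, and in particular $\tr E\lesssim\eta_n$. The same argument with $P=0$ proves the claim about $J_n$.

Next put $\Delta=\|G-r_\star I\|_F$ and $T=\sqrt{r_\star}\,G^{-1/2}$, so that $\|T-I\|_F\lesssim\Delta$. The competitor $WT$ has Gram matrix $r_\star I$ and whitened form $\Theta T$. The diagonal $y'$ of $TET$ satisfies $\|y-y'\|_1\lesssim\Delta\tr E$. The first and second derivatives of $\Lambda$ are bounded near $(r_\star I,0)$, and $\Lambda(r_\star I,0)=0$. Hence
\[
\Lambda(G,y)-\Lambda(r_\star I,y')\ge\Lambda(G,0)-C\Delta\tr E\ge c\Delta^2-C\eta_n\Delta .
\]
By optimality and Lemma~\ref{lem:lip}, the left side is at most $C\eta_n\Delta$. This proves~\eqref{eq:gram}.

Finally, differentiate~\eqref{eq:H} along the segment from $G$ to $G+E$, with $\Theta$ fixed. All arguments of $\varphi$ stay within $C\eta_n$ of $(r_\star,r_\star)$. Also $\sum_k\E_m m_k(Em)_k=\tr E$ and $\|E\|_F\le\tr E$. By~\eqref{eq:nu},
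\[
H(G+E,\Theta)-H(G,\Theta)\le-(\nu-C\eta_n)\tr E.
\]
Lemma~\ref{lem:lip} gives the same bound for $H_n$, with a larger $C$. Since $H_n(G+E,\Theta)=J_n(\Theta)$, this proves~\eqref{eq:gain}.
\end{proof}

Inequality~\eqref{eq:gram} yields parts (i) and (ii) and the bound $\eta_n$ in part (iii). The left inequality in (iii) holds because $S\succeq\lambda_d\Pi$.

\subsection{Rotating a small block of coordinates}

Let $\Omega_0\in\R^{D\times K}$ have orthonormal columns in $\U^\perp$. Put $\mathcal F=\U\oplus\col\Omega_0$, a space of dimension $d+K$. Let $\mathcal O$ be the set of $D\times K$ matrices with orthonormal columns in $\mathcal F$. For $\rho>0$ and $\Omega\in\mathcal O$, define
\[
g_\rho(\Omega)=\inf\big\{J_n(\Omega T+R):\ T\in\R^{K\times K},\ \|T\|_F\le\rho,\ \col R\subseteq\mathcal F^\perp\big\}.
\]
Every matrix $\Omega_0T+R$ has its columns in $\U^\perp$, so
\begin{equation}\label{eq:g0}
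g_\rho(\Omega_0)\ge\min\mathcal L_n .
\end{equation}

\begin{lemma}\label{lem:rot}
Fix $\Omega_0$, $\rho,\tau>0$ and $s\ge1$. With probability at least $1-e^{-s}$,
\[
\sup_{\Omega\in\mathcal O:\ \|\Omega-\Omega_0\|_F\le\tau}|g_\rho(\Omega)-g_\rho(\Omega_0)|\lesssim\rho\,\tau\sqrt{\frac{d+s}n}.
\]
\end{lemma}

\begin{proof}
Condition on the restriction of $Z$ to $\mathcal F^\perp$, which is independent of its restriction to $\mathcal F$. The Gram matrix of $\Omega T+R$ is $T^\top T+R^\top R$, whatever $\Omega$ is. Hence $g_\rho(\Omega)=f(Z\Omega)$ for the now deterministic function
\[
f(Y)=\inf_{T,R}\ \frac1n\sum_{i,k}\E_m\,\ell\Big(m_k\big((T^\top T+R^\top R)m\big)_k+\sigma m_k(YT+ZR)_{ik}\Big).
\]
The infimum is finite because $\ell$ is bounded below. Each function under the infimum is Lipschitz in $Y$ for the Frobenius norm, with constant $b=L\sigma\rho\sqrt{K/n}$, and therefore so is $f$. The substitution $T\mapsto QT$ shows that $f(YQ)=f(Y)$ for every orthogonal $Q\in\R^{K\times K}$.

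Take $\Omega,\Omega'\in\mathcal O$. By the singular value decomposition, there is an orthogonal $Q$ that maximizes $\tr(\Omega^\top\Omega'Q)$ and makes $\Omega^\top\Omega'Q$ symmetric. Replacing $\Omega'$ by $\Omega'Q$ preserves $g_\rho(\Omega')$ and does not increase $\|\Omega-\Omega'\|_F$. We may thus assume that $\Omega^\top\Omega'$ is symmetric.

We now use the midpoint argument of \citet{schechtman}. The matrices $\Omega_\pm=(\Omega\pm\Omega')/2$ satisfy $\Omega_+^\top\Omega_-=0$, so $Z\Omega_+$ and $Z\Omega_-$ are independent. Given $Z\Omega_+=Y$, the increment $g_\rho(\Omega)-g_\rho(\Omega')$ has the law of
\[
f(Y+Z'\Omega_-)-f(Y-Z'\Omega_-),
\]
where $Z'$ is standard Gaussian. This is an odd function of $Z'$, so its mean is zero. Its Lipschitz constant is at most $b\|\Omega-\Omega'\|_F$. By (F1),
\[
\mathbb P\big(|g_\rho(\Omega)-g_\rho(\Omega')|>x\,b\|\Omega-\Omega'\|_F\big)\le2e^{-x^2/2}.
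\]
The index set lies in a Euclidean ball of radius $\tau$ and dimension $K(d+K)$. The lemma follows from (F2).
\end{proof}

To apply Lemma~\ref{lem:rot} to a minimizer, we need $\rho\tau$ to be of order $\|\Pi\Theta\|_F$. A random choice of $\Omega_0$ achieves this. Put $q=D-d$ and, for constants $a_0,a_1>0$ chosen in the next lemma,
\[
\rho(t)=t+\frac{a_1}{\sqrt q},\qquad\tau(t)=\min\Big\{2\sqrt K,\ \frac{t\sqrt q}{a_0}\Big\}.
\]
Then $\rho(t)\tau(t)\le(2\sqrt K+a_1/a_0)\,t$. We say that $\Omega_0$ \emph{suits} $\Theta$ if, for every positive $t\ge\|\Pi\Theta\|_F$, we can write
\begin{equation}\label{eq:rep}
\Theta=\Omega T+R,\qquad\Omega\in\mathcal O,\quad\|\Omega-\Omega_0\|_F\le\tau(t),\quad\|T\|_F\le\rho(t),\quad\col R\subseteq\mathcal F^\perp .
\end{equation}

\begin{lemma}\label{lem:suit}
There are $a_0,a_1>0$, depending only on $K$ and $r_\star$, with the following property. If $(r_\star/2)I\preceq\Theta^\top\Theta\preceq2r_\star I$, then a uniformly random orthonormal $K$-frame $\Omega_0$ in $\U^\perp$ suits $\Theta$ with probability at least $1/2$.
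\end{lemma}

\begin{proof}
Let $A=\Pi\Theta$ and $B=\Omega_0^\top\Theta$. The projection of $\Theta$ onto $\mathcal F$ is $A+\Omega_0B$. Any $\Omega\in\mathcal O$ whose span contains the columns of this matrix gives $\Theta=\Omega T+R$ with $\|T\|_F\le t+\|B\|_F$. Since $\E\|B\|_F^2\le2K^2r_\star/q$, the choice $a_1^2=8K^2r_\star$ gives $\|B\|_F\le a_1/\sqrt q$ with probability at least $3/4$. It remains to control $\|\Omega-\Omega_0\|_F$, which never exceeds $2\sqrt K$.

Require $a_0\le\sqrt{r_\star}/(4\sqrt K)$. If $\|A\|_F>\sqrt{r_\star}/2$, then $\tau(t)=2\sqrt K$ and any such $\Omega$ will do.

Otherwise $\Theta-A$ has Gram matrix at least $(r_\star/4)I$. Its polar decomposition is $OM$, with $O^\top O=I$ and $M\succeq(\sqrt{r_\star}/2)I$. Identify $\U^\perp$ with $\R^q$ and write $\Omega_0=N(N^\top N)^{-1/2}$, where $N$ is $q\times K$ standard Gaussian. The smallest singular value of $B$ satisfies
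\[
s_{\min}(B)\ge\frac{\sqrt{r_\star}}2\cdot\frac{s_{\min}(N^\top O)}{\|N\|_F}.
\]
Here $N^\top O$ is a $K\times K$ standard Gaussian matrix and $\E\|N\|_F^2=qK$. For small enough $a_0$, it follows that $s_{\min}(B)\ge a_0/\sqrt q$ with probability at least $3/4$.

On this event, put $F=AB^{-1}$ and $\Omega=(\Omega_0+F)(I+F^\top F)^{-1/2}$. Since $\Omega_0^\top F=0$, the matrix $\Omega$ belongs to $\mathcal O$, and it has the same span as $A+\Omega_0B$. Using $1-(1+x)^{-1/2}\le x/2$, we obtain
\[
\|\Omega-\Omega_0\|_F^2=2\tr\big(I-(I+F^\top F)^{-1/2}\big)\le\|F\|_F^2\le t^2q/a_0^2 .
\]
The two events hold together with probability at least $1/2$.
\end{proof}

\subsection{The bound $(d+u)/(np_d)$}

For $j\ge0$, let $t_j=2^jC_1p_d^{-1}\sqrt{(d+u)/n}$, where $C_1$ is chosen below. For fixed $\Omega_0$, let $\mathcal G(\Omega_0)$ be the event that the conclusion of Lemma~\ref{lem:rot} holds for all $j$, with $\rho=\rho(t_j)$, $\tau=\tau(t_j)$ and $s=u+j+2$. This event fails with probability at most $\sum_je^{-u-j-2}\le e^{-u}/2$.

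Suppose that $\mathcal E$ and $\mathcal G(\Omega_0)$ hold, that $W$ is a minimizer, and that $\Omega_0$ suits its whitened form $\Theta$. Let $j$ be the least index with $\|\Pi\Theta\|_F\le t_j$, and take $\Omega$ from~\eqref{eq:rep} with $t=t_j$. By~\eqref{eq:gain} and~\eqref{eq:g0},
\begin{align*}
\mathcal L_n(W)-\frac\nu2\tr E\ \ge\ J_n(\Theta)\ \ge\ g_{\rho(t_j)}(\Omega)
&\ \ge\ g_{\rho(t_j)}(\Omega_0)-Ct_j\sqrt{\frac{d+u+j}n}\\
&\ \ge\ \mathcal L_n(W)-Ct_j\sqrt{\frac{d+u+j}n}.
\end{align*}
Thus $\tr E\le C_2t_j\sqrt{(d+u+j)/n}$, where $C_2$ does not depend on $C_1$. Set $C_1=4C_2$. If $j\ge1$, then $\|\Pi\Theta\|_F>t_j/2$, and~\eqref{eq:white} gives
\[
\tr E>\frac{p_dt_j^2}4=C_2\,2^jt_j\sqrt{\frac{d+u}n}\ge C_2t_j\sqrt{\frac{d+u+j}n},
\]
a contradiction. Hence $j=0$, and
\begin{equation}\label{eq:fast}
\tr E\le4C_2^2\,\frac{d+u}{np_d}.
\end{equation}

To pass to all minimizers, let $\mathcal B$ be the event that $\mathcal E$ holds and some minimizer violates~\eqref{eq:fast}. Draw $\Omega_0$ uniformly and independently of the sample. For each sample in $\mathcal B$, fix a violating minimizer. By~\eqref{eq:gram} and Lemma~\ref{lem:suit}, $\Omega_0$ suits its whitened form with probability at least $1/2$, and in that case $\mathcal G(\Omega_0)$ must fail. Fubini's theorem gives $\mathbb P(\mathcal B)/2\le e^{-u}/2$, so $\mathbb P(\mathcal B)\le e^{-u}$.

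\subsection{The bound $p_1(d+u)/D$}

Let $\Theta^0$ minimize $J_n$, and put $W^0=\sigma\Sigma^{-1/2}\Theta^0$. The function $H_n$ is $C$-Lipschitz in $G$. Thus every minimizer $W$ of $\mathcal L_n$ satisfies
\[
\mathcal L_n(W)\le\mathcal L_n(W^0)\le J_n(\Theta^0)+C\tr(\Theta^{0\top}P\Theta^0)\le J_n(\Theta)+Cp_1\|\Pi\Theta^0\|_F^2 .
\]
On $\mathcal E$, comparison with~\eqref{eq:gain} gives $\tr E\lesssim p_1\|\Pi\Theta^0\|_F^2$, for any choice of $\Theta^0$.

Let $Q$ be an independent uniform $D\times D$ orthogonal matrix. Then $Q\Theta^0$ minimizes the function $J_n$ built from $ZQ^\top$, and $ZQ^\top$ has the same law as $Z$. Apply (F1) to each column of $Q\Theta^0$, with $s=u+\log K$. It follows that, with probability at least $1-e^{-u}$, some minimizer of $J_n$ satisfies $\|\Pi\Theta^0\|_F^2\lesssim\|\Theta^0\|_F^2(d+u)/D$. On $\mathcal E$ we have $\|\Theta^0\|_F\le C$ by Lemma~\ref{lem:local}, which gives the bound.

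The three exceptional events have total probability at most $3e^{-u}$. This proves Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:small}}

By~\eqref{eq:Ln}, $\mathcal L_n(W)\ge K\ell(r_0)$. Equality holds if and only if
\[
\|w_k\|^2+m_k\langle w_k,x_i\rangle+\sum_{j\ne k}m_jm_k\langle w_j,w_k\rangle=r_0\quad\text{for all }i,\ k,\ m.
\]
The functions $1$, $m_k$ and $m_jm_k$ $(j\ne k)$ are linearly independent on $\{\pm1\}^K$. So equality means that $XW=0$ and $W^\top W=r_0I$, and such a $W$ exists when $\dim\ker X\ge K$. If $\sigma=0$ and $n\ge d$, then $\ker X=\U^\perp$ almost surely. This proves (i).

For (ii), work in an eigenbasis of $S$ whose first $d$ vectors span $\U$. Let $\Pi_X$ be the projection onto $\ker X$, which has dimension $D-n$ almost surely. Uniform sampling gives
\begin{equation}\label{eq:unif}
\E[\widehat w_k\widehat w_k^\top\mid X]=\frac{r_0}{D-n}\,\Pi_X .
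\end{equation}
We have $\ker X=\Sigma^{-1/2}\ker Z$, and $\ker Z$ is a uniformly random subspace. Hence $\ker X$ has the law of the span of $Y=(I-P)^{1/2}N$, where $N$ is $D\times(D-n)$ standard Gaussian. We may therefore take $\Pi_X=Y(Y^\top Y)^{-1}Y^\top$.

Let $g_j^\top$ be row $j$ of $N$, and let $N_2$ consist of its last $D-d$ rows. Then $N_2^\top N_2\preceq Y^\top Y\preceq N^\top N$. For $j\le d$, independence and the inverse Wishart mean $\E(N_2^\top N_2)^{-1}=I/(n-d-1)$ give
\[
\E(\Pi_X)_{jj}\le(1-p_j)\,\E\,g_j^\top(N_2^\top N_2)^{-1}g_j=(1-p_j)\frac{D-n}{n-d-1}.
\]
Also
\[
\E\tr(\Pi\,\Pi_X)\le D-n-\E\tr\big(N_2(N^\top N)^{-1}N_2^\top\big)=(D-n)\frac dD .
\]
Combine these bounds with~\eqref{eq:unif} and the identity $\lambda_j(1-p_j)=\sigma^2p_j$.\qed

\section{Proof of Theorem~\ref{thm:lower}}

Put $\gamma=\lambda/\sigma^2$ and $p=\gamma/(1+\gamma)$, so that $\kappa=p\gamma\ge p^2$. Give $\U$ the uniform prior. We have $\Sigma^{-1}=\sigma^{-2}(I-p\Pi)$, and $\det\Sigma$ does not depend on $\U$. The posterior density with respect to the prior is therefore proportional to
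\[
\exp\{\tr(M\Pi)/2\},\qquad M=p\,\sigma^{-2}X^\top X.
\]
Write $\E_X$ for the posterior mean. Work in an eigenbasis of $M$, with eigenvalues $\mu_i$, and put $\omega=\max_i\mu_i-\min_i\mu_i$. Sign changes of the coordinates preserve the posterior, so $\E_X\Pi$ is diagonal. Call its diagonal entries $\pi_i$.

Under a unit-speed rotation in the plane of coordinates $i\ne j$, suitably oriented, the entries $\Pi_{ij}$, $\Pi_{ii}$ and $\Pi_{jj}$ have derivatives $\Pi_{jj}-\Pi_{ii}$, $2\Pi_{ij}$ and $-2\Pi_{ij}$. The prior is invariant, so the derivative of $\Pi_{ij}\exp\{\tr(M\Pi)/2\}$ has prior mean zero. This gives
\[
\pi_i-\pi_j=(\mu_i-\mu_j)\,\E_X\Pi_{ij}^2,
\]
which is also trivially true for $i=j$. Sum over $i$, using $\sum_i\pi_i=d$ and $\sum_i\Pi_{ij}^2=\Pi_{jj}$. We obtain $d-D\pi_j\le\omega\pi_j$, that is, $\E_X\Pi\succeq\frac{d}{D+\omega}I$. By Jensen's inequality, the Bayes risk of any rule satisfies
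\[
\E\|\Pi\widehat v\|^2=\E\,\widehat v^\top(\E_X\Pi)\widehat v\ge\frac d{D+\E\omega}.
\]

It remains to bound $\E\omega$. Write $X=\sigma Z(I+\gamma\Pi)^{1/2}$. The largest eigenvalue of $\sigma^{-2}X^\top X$ is at most $\|Z\|_{\rm op}^2+\gamma\|Z\Pi\|_{\rm op}^2$, and its smallest eigenvalue is at least that of $Z^\top Z$. By (F4),
\[
\E\omega\le p\,\E\big(2\|Z^\top Z-nI\|_{\rm op}+\gamma\|Z\Pi\|_{\rm op}^2\big)\le C\big\{p\sqrt{nD}+D+\kappa(n+d)\big\},
\]
with $C$ absolute. Since $2p\sqrt{nD}\le n\kappa+D$, the theorem follows.\qed

\section{Proof of Theorem~\ref{thm:perf}}

We have $Q_{W,m}=\mathcal N(Gm,\sigma^2(G+E))$. With $B=(G+E)/r-I$, its Kullback--Leibler divergence from the oracle law is
\[
\mathrm{KL}=\frac{\tr B-\log\det(I+B)}2+\frac{\|(G-rI)m\|^2}{2\sigma^2r}.
\]
Pinsker's inequality gives $\TV\le\sqrt{\mathrm{KL}/2}$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, inequality~\eqref{eq:gram} yields $\mathrm{gap}_{r_\star}(\widehat W)\lesssim\eta_n$.

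If $G=rI$, then $B=E/r\succeq0$. Using $x-\log(1+x)\le x^2/2$ for $x\ge0$, we get
\[
\mathrm{gap}_r(W)\le\frac{\|E\|_F}{\sqrt8\,r}\le\frac{\mathcal I(W)}{\sqrt8\,\sigma^2r}.
\]
Theorem~\ref{thm:main}(i) gives $\mathcal I(\overline W)\le(2r/r_\star)\mathcal I(\widehat W)$, and Theorem~\ref{thm:main}(iii) completes part (i). Part (ii) follows from the same display and Theorem~\ref{thm:small}(ii).

For (iii), put $t_k=\|\Pi w_k\|^2/r\in[0,1]$. The bit accuracy is $K^{-1}\sum_k\psi(t_k)$, where $\psi(t)=\Phi\big(\sqrt{r/(\sigma^2+\lambda t)}\big)$ and $\Phi$ is the standard normal distribution function. The oracle's accuracy is $\psi(0)$, and $-\psi'$ is bounded below on $[0,1]$ by a positive constant. Apply Theorem~\ref{thm:lower} to $w_k/\sqrt r$, with $k$ drawn uniformly.\qed

\section{Verification of Remark~\ref{rem:losses}}\label{s:losses}

Both losses are convex and Lipschitz. The unique minimizer of $\ell$ is $r_0=1$ for the hinge loss and $r_0=\log(1/\beta-1)>0$ for the logistic loss.

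Let $\sigma>0$. Since $h(r)\ge\ell(r)\to\infty$, it suffices to show that $h'(0+)<0$ and that $h''>0$ on $(0,\infty)$. For $j=1,2$ we have $h^{(j)}(r)=(\partial_t+\frac{\sigma^2}2\partial_t^2)^j\varphi(r,r)$.

\textbf{Hinge loss.} Here $h'(0+)=\beta-1<0$, and $\partial_t^2\varphi(t,s)$ is the $\mathcal N(t,\sigma^2s)$ density at $1$. Differentiating this density gives
\[
h''(r)=\partial_t^2\varphi(r,r)\,\frac{(1+r)^2-\sigma^2r}{4r^2},
\]
which is positive when $\sigma^2<4$.

\textbf{Logistic loss.} Here $h'(0+)=\beta-1/2+\sigma^2/8<0$. With $y=-\tanh(t/2)$, we have $V'''=yV''$ and $V''''=\frac12(3y^2-1)V''$. Therefore
\[
V''+\sigma^2V'''+\frac{\sigma^4}4V''''\ge\Big(1-\sigma^2-\frac{\sigma^4}8\Big)V''>0
\]
when $\sigma^2<2\sqrt6-4$. Taking the expectation at $t=r+\sigma\sqrt r\,\xi$ gives $h''(r)>0$.\qed

\end{document}
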